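# The Regret Cost of Following the Probability of Optimality in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

K-learning comes with a bound on the KL divergence between the posterior probability that each action is optimal and the agent's policy. We ask how small any algorithm can make this divergence, and at what cost. Consider $L$ episodes of a time-inhomogeneous MDP with $S$ states, $A\ge2$ actions, horizon $H$ and rewards in $[0,1]$. If the divergence must average at most $\kappa$ nats per step, we show that the best Bayesian regret under the worst prior is, up to logarithmic factors,
$$\sqrt{H^3SAL}\,\Big(1+\frac{He^{-\kappa}}{\sqrt{\min(\kappa,1)}}\Big).$$
This holds for large $H$ and $L$, when $\kappa$ is not exponentially small in $H$ and $S$ lies between about $\log^2H$ and $2^{\sqrt H}$. In this range the minimax rate requires about $\log H$ nats of error per step. If a budget $\kappa\ge1$ must hold at every step, the regret for large $L$ is $(1-e^{-\kappa})^{-H/2}\sqrt L$, up to factors polynomial in $S,A,H$ and $\log L$. Both lower bounds use independent priors.

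## 1 Introduction

An agent that is unsure of its environment can ask how likely each action is to be the best one. In a bandit, playing actions with these probabilities is Thompson sampling, and it explores well (Russo et al., 2018). This suggests treating reinforcement learning (RL) as inference, and judging a policy by its distance from the posterior probability of optimality.

O'Donoghue, Osband and Ionescu (2020) develop this view. They show that the framework reviewed by Levine (2018) ignores epistemic uncertainty, and they propose K-learning (O'Donoghue, 2021) as the repair. Their Theorem 1 bounds the KL divergence between the probability of optimality and the K-learning policy at each state. For tuned K-learning it certifies an average error of $O(H\log A)$ nats per step, as we check in Appendix A.6. One might hope that better inference would drive this error towards zero and keep the regret bound.

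Exactly zero error is known to be a poor goal. Sampling independently from the probability of optimality at each step can take exponentially long to cross a chain (Russo et al., 2018; Tarbouriech et al., 2023). Janz et al. (2019) prove a similar failure for factorized distributions over Q-values. These examples concern particular policies. They leave open whether some other algorithm could be nearly exact and still efficient, for instance by departing from the posterior only in a few episodes. Work on approximate Thompson sampling shows that a small inference error can be harmful (Phan et al., 2019). Our question is how much error is *necessary*.

We answer it with lower bounds for all algorithms and matching upper bounds. For an average budget $\kappa$, in the parameter range of Theorem 1, the bounds agree in all of $S,A,H,L$ and $\kappa$ up to logarithms. Relative to the minimax rate $\sqrt{H^3SAL}$, the regret grows by the following factors.

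| Average error per step | Regret factor, up to logarithms |
|---|---|
| $\kappa\ge\log H$ | $1$ |
| $1\le\kappa\le\log H$ | $He^{-\kappa}$ |
| $2^{-H/64}\le\kappa\le1$ | $H/\sqrt\kappa$ |

The factor $H$ comes from an effect that the chain examples do not show. An agent that stays close to the probability of optimality must keep changing its plan within an episode, so it can be charged for the same uncertainty at almost every step.

Our hard instance incorporates the minimax construction of Domingues et al. (2021). Our algorithm modifies posterior sampling for RL (Osband et al., 2013) by redrawing at random times, a device used by Xu et al. (2022) in continuing environments. One lemma in its analysis adapts the proof by Goo and Hong (2026) that posterior sampling attains the minimax rate.

Section 2 defines the problem. Section 3 presents the algorithm, the two tradeoffs and the consequence for K-learning. All proofs are in the appendix.

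## 2 Reinforcement learning

An MDP $M$ has $S\ge2$ states, $A\ge2$ actions, horizon $H\ge3$ and a known initial state. For each $x=(h,s,a)$, with $h=0,\dots,H-1$, it has a transition law $P(x)$ and a reward law on $[0,1]$ with mean $\mu(x)$. We write $V^{M,\pi}_h$ for the value of a policy and $V^M_h,Q^M_h$ for the optimal values. The optimal policy $\pi^M$ breaks ties by action index.

The MDP is drawn once from a known prior $\phi$, which may have arbitrary dependence. Over $L$ episodes,
$$\mathrm{BayesRegret}=\mathbb E\sum_{\ell=1}^L\Big(V_0^M(s_0)-\sum_{h=1}^{H}r^\ell_h\Big).$$
At time $t=(\ell,h)$ let $\mathcal F_t$ be all observations so far, including the current state $s_h$. Put $\mathcal F_\ell=\mathcal F_{(\ell,0)}$ and $\mathbb E^\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$. Throughout, $\Lambda=\log(2SAHL)$, the letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

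### 2.1 Measuring the error of inference

Let $\mathcal O_h(s,a)$ be the event $\pi^M_h(s)=a$. The *inference error* of an algorithm at time $t$ is
$$d_t=D_{KL}\big(\mathbb P(\mathcal O_h(s_h,\cdot)\mid\mathcal F_t)\,\big\|\,\mathbb P(a_h=\cdot\mid\mathcal F_t)\big).$$
If the prior is independent across timesteps, the first argument is unchanged when $\mathcal F_t$ is replaced by $\mathcal F_\ell$. For K-learning, $d_t$ is then the divergence studied by O'Donoghue et al. (2020), evaluated at the visited state.

We consider two budgets:
$$\text{average: }\ \frac1{HL}\,\mathbb E\sum_td_t\le\kappa,\qquad\qquad\text{per step: }\ d_t\le\kappa\ \text{ almost surely for all }t.$$
For each prior, take the infimum of the Bayesian regret over algorithms that meet the budget. Let $R_{\rm avg}(\kappa)$ and $R_{\rm step}(\kappa)$ be the suprema of these infima over priors. Algorithms may know $\phi$, $L$ and $\kappa$, and may use unlimited memory and computation.

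A variant of the standard chain shows why the budget matters.

**Problem 1 (One unknown action behind a gate).** Fix $p,\Delta\in(0,1/4]$. At each step the agent may *continue* or *exit*. Exiting at step $h$ pays $1/2-h\Delta/H$ and leads to an absorbing state with no reward. Continuing pays nothing until step $H-1$, where it pays a Bernoulli($\theta$) reward. The prior has $\theta=1/2+\Delta$ with probability $p$, and $\theta=1/2-\Delta$ otherwise.

At every step, continuing is optimal exactly when $\theta$ is high. To observe $\theta$ when $p$ is small, the agent must overrule the probability of optimality $H$ times in a row. Thompson sampling does so with infinite inference error: once it has continued, it never exits, although exiting is still probably optimal.

## 3 The cost of accurate inference

### 3.1 Thompson sampling with redraws

An agent that replaces its posterior sample with probability $\rho$ at a given step has error at most $\log(1/\rho)$ there. Frequent redraws prevent deep exploration, so in a fraction $\varepsilon$ of the episodes we slow them down from a chosen step onwards.

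Define the *loss* of a sample $M'$ drawn at step $h$ by
$$\Gamma=V_h^M(s_h)-V_h^{M,\pi^{M'}}(s_h)\ge0.$$
Let $g_h=\mathbb E^\ell\,\Gamma$ for a fresh draw at step $h$, when $s_h$ is reached by drawing at step $0$ and redrawing at rate $\rho$. The algorithm slows down where $g_h$ is largest.

**Table 1: Thompson sampling with redraws.**

| Stage | Rule |
|---|---|
| Before episode $\ell$ | With probability $\varepsilon$ set $h_\ell\in\arg\max_hg_h$. Otherwise set $h_\ell=H$. |
| Step $h$ | Draw $M'\sim\phi(\cdot\mid\mathcal F_t)$ with probability $1$ if $h\in\{0,h_\ell\}$, $\rho$ if $0<h<h_\ell$, and $1/H$ if $h>h_\ell$. |
| Policy | Play the optimal action of the most recent draw. |

Our claims about this algorithm are statistical. We do not address the cost of posterior sampling or of computing $g_h$.

### 3.2 Budgets that hold on average

Write $\bar\kappa=\min(\kappa,1)$ and $\Psi(\kappa)=1+He^{-\kappa}/\sqrt{\bar\kappa}$.

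**Theorem 1.** *Suppose that $H\ge C$, $\ C\log^2H\le S\le2^{\sqrt H}$, $\ \kappa\ge2^{-H/64}$ and $L\ge H^3S^3A/\bar\kappa$. Then*
$$\frac{c}{\log^7H}\,\Psi(\kappa)\sqrt{H^3SAL}\ \le\ R_{\rm avg}(\kappa)\ \le\ C\Lambda^3\,\Psi(\kappa)\sqrt{H^3SAL}.$$
*The algorithm of Table 1 attains the upper bound for every prior. The lower bound holds with known rewards and a prior under which the transition laws $P(x)$ are independent. For $\kappa\le1$ it holds without the factor $\log^7H$.*

We have not optimized the logarithms. The lower bound comes from the following family.

**Problem 2 (Lanes).** Fix an integer $z\ge16$, a power of two $B$, and $\Delta>0$. Put $k=z^2$, $m=\lfloor H/z\rfloor$ and $u=m\Delta$. There are $k$ lanes arranged in a cycle, and two absorbing states, *win* and *lose*. An episode starts in a fixed lane and has five phases.

1. *Lane choice, $H-4m$ steps.* The agent may *stay* and earn $w_h=u(1+h/H)/(8k)$, or *rotate* to the next lane and earn nothing.
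2. *Gate, $m$ steps.* The agent may *continue* in its lane or *exit*. Exiting at gate step $j=0,\dots,m-1$ wins with probability $1/2+\Delta/(2+j)$, and otherwise loses.
3. *Room choice, $m$ steps.* The first $\log_2B$ binary choices select one of the lane's $B$ rooms.
4. *Test, $m$ steps.* One action waits in the room. Each other triple (step, room, action) is an *arm*. Playing an arm wins with probability $1/2+\Delta$ if the arm is *good* and $1/2$ if it is not, and otherwise loses. Waiting throughout loses.
5. *Payout, $m$ steps.* The win state pays $1$ per step.

There are no other rewards. Outside the test phase, surplus actions duplicate the second action. Each of the $J=kBm(A-1)$ arms is good independently with probability $\gamma=z/J$.

Call a lane good if it contains a good arm. The current lane is probably not good, so exiting is probably optimal at the gate. Passing the gate then costs order $m$ nats per test. For $\kappa\le1$ the agent can afford only $O(\kappa L)$ tests, too few to locate an advantage of order $u\approx\sqrt{H^3SA/(\kappa L)}$.

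Some other lane is probably good, and early rotations are slightly cheaper than late ones. So rotating is probably optimal in every lane, including the one the agent has just entered. An agent with error $\kappa$ must rotate about $He^{-\kappa}$ times per episode, and it pays order $u/k$ each time.

For budgets below the range of Theorem 1 we give a lower bound only.

**Proposition 1.** *For $1/L\le\kappa\le1$, we have $R_{\rm avg}(\kappa)\ge c\,\kappa^{-(1/2-1/H)}\sqrt{L/H}$.*

Thus at any fixed horizon $H\ge3$, no algorithm can guarantee both $O(\sqrt L)$ regret and vanishing average error uniformly over priors.

### 3.3 Budgets that hold at every step

Under a per-step budget the agent cannot save up for a few exploratory episodes, and the cost becomes exponential.

**Theorem 2.** *Let $\kappa\ge1$, $\eta=1-e^{-\kappa}$ and $L\ge\eta^{-H}$. Then*
$$\frac{c}{H\log H}\sqrt{\eta^{-H}L}\ \le\ R_{\rm step}(\kappa)\ \le\ C\Lambda^2S^2AH^2\sqrt{\eta^{-H}L}.$$
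*The lower bound holds on Problem 1. Moreover, for every $L$,*
$$R_{\rm step}(\log H)\lesssim\Lambda\sqrt{H^3SAL}+\Lambda^2S^2AH^2.$$

The logarithm of $\eta^{-H}$ lies between $He^{-\kappa}$ and $2He^{-\kappa}$. This factor is therefore polynomial in $H$ exactly when $\kappa\ge\log H-\log\log H-O(1)$. At $\kappa=\log H$ the leading term is already the minimax rate, up to $\Lambda$.

### 3.4 How far can the K-learning guarantee be improved?

Let $n^\ell(x)$ be the larger of $1$ and the number of visits to $x$ before episode $\ell$. For constants $\beta,\sigma>0$ and $\beta_\ell=\beta\sqrt\ell$, K-learning computes
$$K(x)=\mathbb E^\ell\mu(x)+\frac{\sigma^2\beta_\ell}{2n^\ell(x)}+\mathbb E^\ell P(x)\,V^{\rm K}_{h+1},\qquad V_h^{\rm K}(s)=\beta_\ell^{-1}\log\sum_ae^{\beta_\ell K(h,s,a)},$$
with $V^{\rm K}_H=0$, and plays $\pi^{\rm K}\propto e^{\beta_\ell K}$. Write $\pi^{\mathcal O}_h(s)=\mathbb P(\mathcal O_h(s,\cdot)\mid\mathcal F_\ell)$. Theorem 1 of O'Donoghue et al. (2020) is the bound
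$$V_h^{\rm K}(s)\ge\mathbb E^\ell V_h^M(s)+\beta_\ell^{-1}D_{KL}\big(\pi_h^{\mathcal O}(s)\,\|\,\pi^{\rm K}_h(s)\big).\tag{1}$$
It holds whenever $\beta_\ell K(h,s,a)\ge\log\mathbb E^\ell\exp(\beta_\ell Q_h^M(s,a))$ for all $a$.

**Theorem 3.** *Suppose that the prior is independent across timesteps and that (1) holds at all states after every history. Then the policy $(1-1/H)\pi^{\rm K}+\pi^{\mathcal O}/H$ has $d_t\le\log H$ at every step, and*
$$\mathrm{BayesRegret}\le4H\sqrt L\Big(\frac{2\log A}{\beta}+\frac{\sigma^2\beta SA(2+\log L)}2\Big).$$

K-learning itself satisfies this regret bound without the factor $4$. So its average guarantee of $O(H\log A)$ nats can be replaced by $\log H$ nats at every step, at the price of occasional posterior samples. By Theorem 2, no algorithm can lower this to $(1-\delta)\log H$, for fixed $\delta>0$, and keep regret $\mathrm{poly}(S,A,H,\log L)\sqrt L$ over independent priors.

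## 4 Conclusion

The probability of optimality is a useful target for a policy down to an error of about $\log H$ nats. Under the conditions of our theorems, greater accuracy costs a polynomial factor in regret when required on average, and an exponential factor when required at every step.

The results are worst case over priors. Our hard priors are independent but two-point, and the tradeoff for Dirichlet priors remains open. The results also concern this particular target. Tarbouriech et al. (2023) instead condition on the optimal policy reaching the current state, and our lower bounds give a quantitative reason to prefer their choice.

## Appendix

### A.1 What a KL budget allows

Fix a set of actions at time $t$. Let $p$ be its posterior probability of containing the optimal action, and let $q$ be the probability that the agent plays in it. Then
$$q\le2p+2d_t,\tag{2}$$
$$q\ge\exp\big(-(d_t+\log2)/p\big)\quad\text{if }p>0,\tag{3}$$
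$$q\,(1-1/H)\le1-e^{-d_t}+p\log H.\tag{4}$$

To see this, note that $d_t$ is at least the binary divergence $\mathrm{kl}(p\|q)$, by data processing. Inequality (2) follows from $(\sqrt p-\sqrt q)^2\le\mathrm{kl}(p\|q)$. Inequality (3) follows from $\mathrm{kl}(p\|q)\ge p\log(1/q)-\log2$. For (4), apply the Donsker–Varadhan inequality to $-\log H$ times the indicator of the set. This gives
$$1-q(1-1/H)\ge H^{-p}e^{-d_t}\ge e^{-d_t}-p\log H.$$
Since these bounds concern sets of actions, duplicated actions and unused states affect none of the arguments below.

**Lemma 1.** *Condition on $\mathcal F_\ell$. Suppose that passing a gate requires continuing at $m$ consecutive steps, and that at each of them continuing is optimal with posterior probability at most $\bar p\le1/2$. Let $D=\mathbb E^\ell\sum_hd_{(\ell,h)}$. The probability of passing is at most $(2\bar p)^m+2D$. If $\bar p\le1/8$, it is also at most $2^{-m}+6D/m$.*

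*Proof.* Let $y_j$ be the probability of surviving the first $j$ gate steps, and let $D_j$ be the expected error at gate step $j$. By (2), $y_{j+1}\le2\bar p\,y_j+2D_j$. Hence
$$y_j\le(2\bar p)^j+2\sum_{i<j}(2\bar p)^{j-1-i}D_i.$$
Taking $j=m$ gives the first claim. For the second, use $y_m\le y_j$ and average over the at least $m/2$ integers $j\in(m/2,m]$. This gives $y_m\le2^{-m}+(2/m)(8/3)D$. ∎

### A.2 The lower bound in Theorem 1

**Parameters.** First suppose that $\kappa\le\log H$. In Problem 2 take $z=\lceil16(1+\kappa)\rceil$, and let $B$ be the largest power of two with $kB\le S-2$. For a large enough constant $C$, the hypotheses ensure that $B$ exists and that
$$z^3\le H,\qquad m\ge H/(2z),\qquad\log_2B\le m,\qquad J\ge mSA/8.$$
Set
$$n=400\,\bar\kappa L,\qquad\Delta=\frac{\sqrt{J/n}}{8z^3}.$$
Since $\bar\kappa L\ge H^3SA$, we have $\Delta\le u\le1/4$. The MDP is therefore well defined, with at most $S$ states per step. Fix an algorithm that meets the average budget.

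**Optimal actions.** At the start of the gate, a good lane has value $m/2+u$ and any other lane has value $m/2+u/2$. Within the gate, continuing is strictly optimal in a good lane. Exiting is strictly optimal in any other lane.

Now consider a lane step $h<H':=H-4m-k$. Suppose that the current lane is not good, but some lane is. Rotating straight to the nearest good lane gains $u/2$ and costs less than $u/4$, because $w_h<u/(4k)$. A plan that stays now either ends in a lane that is not good, or makes at least as many rotations at later steps. Since $w_h$ is strictly increasing, rotating now is strictly optimal.

**A stopping time.** The likelihood factorizes over arms, so the arms remain independent under the posterior. Only tests are informative. In particular, the posterior at lane and gate steps equals the posterior at the start of the episode.

Let $\gamma_x^\ell$ be the probability given $\mathcal F_\ell$ that arm $x$ is good. Let $\tau$ be the first $\ell\le L$ with
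$$\sum_x|\gamma_x^\ell-\gamma|>\frac1{2z},$$
and put $\tau=L+1$ if there is none. The prior probabilities sum to $1/z$ in each lane and to $z$ overall. So for $\ell<\tau$,
$$\mathbb P(\text{a given lane is good}\mid\mathcal F_\ell)\le\frac3{2z}\le\frac18,\qquad\mathbb P(\text{no lane is good}\mid\mathcal F_\ell)\le e^{-z+1/(2z)}\le\frac1{2z}.\tag{5}$$

**The agent makes few tests.** Let $N_x$ count the tests of arm $x$ in episodes $\ell<\tau$, and let $N=\sum_xN_x$. If $\kappa>1$, then $N\le L\le n$. If $\kappa\le1$, then $z\le32$ and $m\ge H/64$, so Lemma 1 and (5) give
$$\mathbb EN\le2^{-m}L+6\kappa HL/m\le385\,\kappa L\le n.$$

**The posterior rarely moves far.** Fix $x$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the history before episode $\tau$, given that $x$ is good and not good. By Bayes' rule,
$$\mathbb E|\gamma_x^\tau-\gamma|=2\gamma(1-\gamma)\,\mathrm{TV}(\mathbb P_0,\mathbb P_1).$$
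The likelihood ratio of these laws involves only the tests of $x$. Since $\tau$ is a bounded stopping time and $\gamma\le1/2$,
$$D_{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0[N_x]\ \mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12+\Delta\big)\le8\Delta^2\,\mathbb EN_x.$$
Pinsker's inequality and Cauchy–Schwarz now give
$$\mathbb E\sum_x|\gamma_x^\tau-\gamma|\le4\gamma\Delta\sum_x\sqrt{\mathbb EN_x}\le4z\Delta\sqrt{n/J}=\frac1{2z^2}.$$
By Markov's inequality, $\mathbb P(\tau\le L)\le1/z$.

**The agent rotates often.** Consider the steps with $\ell<\tau$ and $h<H'$. Since $H'\ge H(1-5/z)$, their expected number $T$ satisfies
$$T\ge HL(1-5/z)(1-1/z)\ge HL(1-6/z).$$
At each such step, (5) shows that rotating is optimal with probability at least $1-2/z$. By (3), the agent rotates with probability at least $f(d_t)$, where
$$f(d)=\exp\Big(-\frac{d+\log2}{1-2/z}\Big).$$
This function is convex and decreasing, and the total expected error is at most $\kappa HL$. By Jensen's inequality, the expected number of rotations at these steps is at least
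$$T f\Big(\frac{\kappa HL}T\Big)\ge\frac{HL}2\exp\Big(-\frac{\kappa+\log2}{1-8/z}\Big)\ge\frac{HLe^{-\kappa}}{11}.\tag{6}$$
The last step uses $(1-8/z)^{-1}\le1+1/(1+\kappa)$.

**Regret.** Put $v=\sum_{h<H-4m}w_h+m/2+u/2$. The optimal value is at least $v+(u/4)\mathbf 1\{\text{some lane is good}\}$. Given $M$ and the lane phase, the agent's expected return is at most
$$v-\frac u{8k}\,\#\{\text{rotations}\}+\frac u2\,\mathbf 1\{\text{its final lane is good}\}.$$
The final lane is independent of $M$ given $\mathcal F_\ell$. By (5), the conditional regret of an episode $\ell<\tau$ is therefore at least
$$\frac u8+\frac u{8k}\,\mathbb E^\ell\#\{\text{rotations}\}.$$
All other episodes have nonnegative conditional regret. Together with (6), this yields
$$\mathrm{BayesRegret}\ge\frac{uL}{16}+\frac{uHLe^{-\kappa}}{88z^2},\qquad\text{where}\quad uL\ge c\,z^{-9/2}\sqrt{H^3SAL/\bar\kappa}.\tag{7}$$
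Since $z\lesssim\log H$, and $z\le32$ when $\kappa\le1$, this proves the claims for $\kappa\le\log H$.

If $\kappa>\log H$, then $\Psi(\kappa)\le2$. Take $z=16$ and $n=400L$. The first term of (7) then holds without any use of the budget, and it is of order $\sqrt{H^3SAL}$. ∎

### A.3 The lower bounds in Theorem 2 and Proposition 1

In Problem 1, let $p_\ell=\mathbb P(\theta>1/2\mid\mathcal F_\ell)$. Let $\tau$ be the first $\ell\le L$ with $|p_\ell-p|>p/2$, or $L+1$ if there is none. Let $N$ count the episodes before $\tau$ in which the Bernoulli reward is observed.

**Lemma 2.** *If $n\ge1$, $\Delta=1/(40\sqrt n)$ and $\mathbb EN\le n$, then $\mathrm{BayesRegret}\ge pL/(160\sqrt n)$.*

*Proof.* The martingale $p_\ell$ moves only when the Bernoulli reward is observed. Each outcome has probability at least $1/4$, so before $\tau$ Bayes' rule bounds each move by $8\Delta p_\ell\le12\Delta p$. Hence $\mathbb E(p_\tau-p)^2\le144\Delta^2p^2n$, and $\mathbb P(\tau\le L)\le576\Delta^2n<1/2$.

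Exiting loses at least $\Delta$ when $\theta$ is high. Passing the gate loses $\Delta$ when $\theta$ is low. Whether the agent passes is independent of $\theta$ given $\mathcal F_\ell$. Each episode before $\tau$ thus has conditional regret at least $\Delta\min(p_\ell,1-p_\ell)\ge\Delta p/2$. ∎

For Theorem 2, take $p=1/(4H\log H)$. Before $\tau$ we have $p_\ell\log H\le\eta/H$, because $\eta\ge1-1/e$. By (4), each episode before $\tau$ passes the gate with probability at most
$$\Big(\eta\,\frac{1+1/H}{1-1/H}\Big)^H\le11\eta^H.$$
Apply Lemma 2 with $n=11\eta^HL$.

For Proposition 1, take $p=\kappa^{1/H}/4$. Lemma 1 with $m=H$ and $\bar p=2p$ gives $\mathbb EN\le\kappa L+2\kappa HL$. Apply Lemma 2 with $n=3\kappa HL$. ∎

### A.4 Samples that are followed to the end

For the analysis of Table 1, toss all coins that determine the draw times at the start of each episode. Suppose that some draws are *marked*, by a rule that uses only $\mathcal F_\ell$, these coins and further independent coins. We require a marked draw to be the last draw of its episode.

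**Lemma 3.** *If the expected number of marked draws is at most $n$, then*
$$\mathbb E\sum_{\rm marked}\Gamma\ \lesssim\ G(n):=\Lambda\sqrt{H^3SAn}+\Lambda^2S^2AH^2.$$

Goo and Hong (2026) prove this bound when every episode follows one sample from step $0$. We need adaptively chosen starting points, so we give the argument in full. The decomposition and the variance estimates follow theirs.

*Proof.* Let $Y$ denote the left side. For a marked draw $M'$ at step $h$, use primes for its parameters, and put $V=V^M$, $V'=V^{M'}$ and $W=V'-V$. Given the history and the coins, $M$ and $M'$ have the same law. We may therefore replace $V_h(s_h)$ by $V_h'(s_h)$ in $Y$. Subtracting the Bellman equations gives
$$Y=\mathbb E\sum_{\rm marked}\ \sum_{j\ge h}\xi(x_j),\qquad\xi(x_j)=(\mu'-\mu)(x_j)+(P'-P)(x_j)V'_{j+1},\tag{8}$$
where $x_j=(j,s_j,a_j)$ runs along the actual trajectory.

*Confidence sets.* Let $\hat\mu,\hat P$ be the empirical estimates before episode $\ell$, and let $b(x)=\sqrt{\Lambda/n^\ell(x)}$. Write $\mathrm{sd}_P$ for standard deviation under $P$. Call a model $\tilde M$ *plausible* if at every previously visited $x=(j,s,a)$,
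$$|\hat\mu-\tilde\mu|\le Cb,\qquad|(\hat P-\tilde P)f|\le C\big(b\,\mathrm{sd}_{\tilde P}(f)+b^2\|f\|_\infty\big),$$
both for $f=V^{\tilde M}_{j+1}$ and for the indicator of each state.

Condition on $M$, and apply the Hoeffding and Bernstein inequalities with a union bound over $x$, $f$ and the visit count. For large $C$, the true model is implausible in episode $\ell$ with probability at most $1/(HL)$. By equality of the conditional laws, the same bound applies to the event that episode $\ell$ has an implausible marked draw.

Let $\sum^*$ run over the steps $j\ge h$ of marked draws for which both models are plausible, and put $Z=\mathbb E\sum^*|\xi(x_j)|$. Each inner sum in (8) has conditional mean at most $H$. Hence $Y\le Z+2$.

*One step.* Suppose that both models are plausible and that $x$ has been visited. The indicator bounds give $P'(y)\lesssim\hat P(y)+b^2\lesssim P(y)+b^2$ for each state $y$. Therefore
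$$\mathrm{sd}_{P'}(V')\lesssim\mathrm{sd}_P(V)+\mathrm{sd}_P(W)+\sqrt S\,Hb.$$
Centering $W$ at $PW$ and applying Cauchy–Schwarz to the indicator bounds gives
$$|(\hat P-P)W|\lesssim b\sqrt S\,\mathrm{sd}_P(W)+SHb^2.$$
Since $(P'-P)V'=(P'-\hat P)V'+(\hat P-P)V+(\hat P-P)W$, we obtain
$$|\xi|\lesssim b\big(1+\mathrm{sd}_P(V)+\sqrt S\,\mathrm{sd}_P(W)\big)+SHb^2.\tag{9}$$
At an unvisited $x$, (9) holds because $|\xi|\le H$.

*Variances.* Condition on $M$, $M'$, the coins and the history at the draw. For functions with $|v_j|\le H$ and $v_H=0$, telescoping the squares gives
$$\mathbb E\sum_{j\ge h}\mathrm{Var}_{P(x_j)}(v_{j+1})\le\mathbb E\sum_{j\ge h}\big[v_j(s_j)^2-(P(x_j)v_{j+1})^2\big]\le2H\,\mathbb E\sum_{j\ge h}\big|v_j(s_j)-P(x_j)v_{j+1}\big|.$$
Let $\mathrm{gap}(x_j)=V_j(s_j)-Q_j^M(s_j,a_j)\ge0$, whose expected sum over $j\ge h$ is $\Gamma$.

For $v=V$ the residual on the right is $\mu+\mathrm{gap}$, with expected sum $V_h(s_h)\le H$. The expected variance sum is thus at most $2H^2$. For $v=W$ the residual is $\xi-\mathrm{gap}$, so the expected variance sum is at most $2H(\mathbb E\sum_j|\xi(x_j)|+\Gamma)$.

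*Summation.* Each $x$ is visited at most once per episode, so
$$\textstyle\sum^*b^2\le U:=\Lambda HSA(2+\log L).$$
Summing (9) and applying Cauchy–Schwarz,
$$Z\lesssim H\sqrt{Un}+\sqrt{SHU(Z+Y)}+SHU.$$
Substitute $Y\le Z+2$ and solve the quadratic inequality. This gives $Y\lesssim H\sqrt{Un}+SHU\lesssim G(n)$. ∎

### A.5 The upper bounds in Theorems 1 and 2

The expected regret of an episode is the expected sum of its gaps. Gaps are nonnegative. Those accumulated between one draw and the next therefore have expectation at most that of following the draw to the end, which is its loss. Hence
$$\mathrm{BayesRegret}\le\mathbb E\sum_{\text{all draws}}\Gamma.\tag{10}$$

**Theorem 1.** Take $\varepsilon=\bar\kappa/\log H$ and $\rho=\max(e^{\bar\kappa-\kappa},1/H)$. Given $h_\ell$ and the history, the action law is at least the redraw probability times the probability of optimality. By convexity of the divergence in its second argument,
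$$\mathbb Ed_t\le\log(1/\rho)+\varepsilon\log H\le\kappa.$$

Call a draw *slow* if it occurs at a step $h\ge h_\ell$, and *fast* otherwise. Mark the last draw of each episode with $h_\ell<H$. The expected number of marks is $\varepsilon L$. Given everything up to a slow draw, including its loss, it is marked with probability at least $(1-1/H)^{H-1}\ge1/e$. Lemma 3 gives
$$\mathbb E\sum_{\rm slow}\Gamma\lesssim G(\varepsilon L).$$
The draws at step $h_\ell$ alone contribute $\varepsilon\sum_\ell\mathbb E\max_hg_h$ to the left side. Therefore
$$\sum_\ell\mathbb E\max_hg_h\lesssim G(\varepsilon L)/\varepsilon.$$

A fast draw at step $h$ follows redraws at rate $\rho$, so its expected loss given $\mathcal F_\ell$ is $g_h$. An episode has at most $1+\rho H\le2\rho H$ fast draws in expectation. By (10),
$$\mathrm{BayesRegret}\lesssim\frac{\rho H}{\varepsilon}\,G(\varepsilon L)=\rho H\Big(\Lambda\sqrt{H^3SAL/\varepsilon}+\Lambda^2S^2AH^2/\varepsilon\Big).$$
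Since $\bar\kappa L\ge S^3AH$, the bracket is $O\big(\Lambda^3\sqrt{H^3SAL/\bar\kappa}\big)$. Finally, $\rho H/\sqrt{\bar\kappa}\le e\,\Psi(\kappa)$. ∎

**Theorem 2.** Take $\varepsilon=0$ and $\rho=e^{-\kappa}$, so that $d_t\le\kappa$. Mark a draw at step $h$ if it is the last of its episode and an independent coin of bias $\eta^h$ lands heads. Each draw is then marked with probability $\eta^{H-1}$, whatever its loss. By (10) and Lemma 3,
$$\mathrm{BayesRegret}\lesssim\eta^{1-H}G\big(\eta^{H-1}(1+\rho H)L\big)\le\Lambda\sqrt{H^3SAL(1+\rho H)\eta^{-H}}+\eta^{-H}\Lambda^2S^2AH^2.$$
If $L\ge\eta^{-H}$, then $\eta^{-H}\le\sqrt{\eta^{-H}L}$, which gives the first upper bound. At $\kappa=\log H$ we have $\rho H=1$ and $\eta^{-H}\le4$, which gives the second. ∎

### A.6 Proof of Theorem 3

Let $\pi=\eta\pi^{\rm K}+(1-\eta)\pi^{\mathcal O}$ for some $\eta\in(0,1]$. The posterior remains independent across timesteps. So given $\mathcal F_\ell$, the states and actions have the same law as in the posterior mean MDP, and $\mathbb E^\ell V^{M,\pi}$ is the value of $\pi$ in that MDP.

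Put $\delta_h=V_h^{\rm K}-\mathbb E^\ell V_h^{M,\pi}$. By (1), the conditional regret of the episode is at most $\delta_0(s_0)$, and
$$D_{KL}\big(\pi_h^{\mathcal O}(s)\,\|\,\pi_h^{\rm K}(s)\big)\le\beta_\ell\,\delta_h(s).\tag{11}$$
For any action distribution $\nu$, with entropy $\mathcal H(\nu)\le\log A$,
$$V_h^{\rm K}(s)=\sum_a\nu(a)K(h,s,a)+\beta_\ell^{-1}\big(\mathcal H(\nu)+D_{KL}(\nu\,\|\,\pi_h^{\rm K}(s))\big).$$
Average this identity over $\nu=\pi^{\rm K}_h(s)$ and $\nu=\pi^{\mathcal O}_h(s)$ with weights $\eta$ and $1-\eta$. Then use (11) and subtract the Bellman equation for $\pi$. With $x=(h,s,a)$, the result is
$$\eta\,\delta_h(s)\le\frac{\log A}{\beta_\ell}+\sum_a\pi_h(s,a)\Big(\frac{\sigma^2\beta_\ell}{2n^\ell(x)}+\mathbb E^\ell P(x)\,\delta_{h+1}\Big).$$
Unrolling gives
$$\mathbb E^\ell\delta_h(s_h)\le\eta^{-H}\,\mathbb E^\ell\sum_{j\ge h}\Big(\frac{\log A}{\beta_\ell}+\frac{\sigma^2\beta_\ell}{2n^\ell(x_j)}\Big).\tag{12}$$

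Sum (12) at $h=0$ over episodes, using
$$\sum_\ell\ell^{-1/2}\le2\sqrt L,\qquad\beta_\ell\le\beta\sqrt L,\qquad\sum_{\ell,j}\frac1{n^\ell(x_j)}\le HSA(2+\log L).$$
This gives the stated regret bound with $\eta^{-H}$ in place of $4$. For $\eta=1-1/H$ we have $\eta^{-H}\le4$, and $\pi\ge\pi^{\mathcal O}/H$ gives $d_t\le\log H$. ∎

Taking $\eta=1$ recovers K-learning. Its regret bound is minimized at $\beta^2=4\log A/(\sigma^2SA(2+\log L))$. For this choice, (11) and (12) bound its average error by $3H\log A$, the guarantee quoted in the introduction.
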